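# How Fast Can the Delta Rule Learn? An Excitation Law for Arbitrary Key Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A delta-rule memory cannot choose its keys. It decides only the gain $\theta_t\in[0,2]$ given to each arriving token. We determine how fast the best causal choice of gains removes the error, for every stochastic stream of keys in $\mathbb R^d$. Up to an additive constant and a factor $O(d^3)$, the optimal number of error halvings equals the value of a convex program. The program measures, in $L^1$, how cheaply a moving direction can avoid the keys. No stationarity, mixing or near-collinearity is assumed.

The law yields a necessary and sufficient condition for some gain rule to converge, and it becomes a finite semidefinite program under Markov access. For independent keys, it shows that the smallest first absolute moment of the keys sets the learning time, in place of the smallest second moment $\mu$.

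We also construct a gate that costs $O(d^2)$ per token and learns from $\tilde O(\sqrt{\nu d/\mu})$ independent keys of leverage at most $\nu$. For $\nu=d$ this is optimal in the worst case, up to a logarithm. Gains at most one need $\Omega(1/\mu)$ tokens, and so does every fixed heavy-ball rule unless the keys are nearly collinear.

## 1 Introduction

Linear attention stores its context in a matrix $W$ that is rewritten at every token. In DeltaNet (Schlag et al., 2021; Yang et al., 2024), a unit key $k$ with value $v$ triggers the delta rule of Widrow & Hoff (1960),
$$W^+=W+\theta\,(v-Wk)k^\top ,$$
and a data-dependent gate supplies the gain $\theta$. Grazzi et al. (2025) extend its range to $[0,2]$, the largest range in which the error cannot grow. Titans (Behrouz et al., 2025) takes another route and adds heavy-ball momentum.

Anonymous (2026) compares these two designs at a random query time. For two nearly collinear keys in continuous time, that paper bounds the risk of all gains below one. It then gives a momentum rule that beats the bound, and a reflect–project schedule that beats this momentum rule. With one update per token, its experiments favor momentum over every constant gain, but it has no theory for that regime and does not test tuned gain schedules. Any comparison with momentum needs to know what the gain alone can achieve:

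*On a given stream of keys, how fast can the best causal choice of gains remove the error?*

Existing results treat special gains or special streams. Excitation conditions in adaptive filtering concern prescribed gains (Morgan & Narendra, 1977; Guo, 1994). For independent keys, projections need about $1/\mu$ tokens, where $\mu=\lambda_{\min}(\mathbb E kk^\top)$ (Strohmer & Vershynin, 2009). Over-relaxation gives a square-root speedup for consistently ordered cyclic sweeps (Young, 1954). Reflecting at every step of a cycle is fast on random systems, but has no such guarantee in general (Shao, 2023).

Our main result answers the question for all streams, up to a factor that depends only on the dimension (Theorem 3.1). Its easy half says that error survives when some direction stays almost orthogonal to the keys while making little predictable movement. Its hard half says that this is the only obstruction. Section 3 derives from it an exact convergence criterion and the optimal learning times under Markov and independent access. Section 4 gives an explicit accelerating gate, which works even if no key ever repeats, together with a matching lower bound. Section 5 returns to momentum. Appendix E discusses related work and the origins of our tools.

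## 2 Preliminaries

### 2.1 Memory updates

Throughout, $d\ge2$ and $C$ is an absolute constant that may change between occurrences. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The positive part of a symmetric matrix $L$ is $L_+$.

**Definition 2.1 (Streams and gates).** Fix a filtration $(\mathcal F_t)_{t\ge0}$ and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. A *stream* is an adapted sequence $(k_t)_{t\ge1}$ in $\mathbb R^d$ with $|k_t|\in\{0,1\}$. A *gate* is an adapted sequence $(\theta_t)_{t\ge1}$ in $[0,2]$.

A zero key stands for a missing token. In all specific models below, the keys are unit vectors.

Suppose that $v_t=W_\star k_t$, and put $P_t=k_tk_t^\top$ and $A_t(\theta)=I-\theta P_t$. Each row $f$ of the error $W-W_\star$ satisfies $f_t=\Phi_{s,t}f_s$, where
$$\Phi_{s,t}=A_t(\theta_t)\cdots A_{s+1}(\theta_{s+1}),\qquad \Phi_t=\Phi_{0,t}.$$
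Every factor has norm at most one. Under momentum with coefficient $\eta\in[0,1)$, the error map is instead
$$S_t=\eta S_{t-1}-\theta_tP_t\Phi_{t-1},\qquad \Phi_t=\Phi_{t-1}+S_t,\qquad \Phi_0=I,\quad S_0=0.\tag{1}$$

### 2.2 Retrieval risk and halvings

The memory is queried at an independent time $Q$ with $\Pr(Q=t)=p(1-p)^t$ for $t\ge0$. We call $1/p$ the *query horizon*. The *retrieval risk* is
$$R(p)=\mathbb E\|\Phi_Q\|^2 .$$
It bounds the relative squared error for every initial error.

To measure progress on streams that have no fixed rate, we count halvings.

**Definition 2.2 (Halvings).** The halving times of a gate are $\tau_0=0$ and $\tau_{j+1}=\inf\{t>\tau_j:\|\Phi_{\tau_j,t}\|\le\frac12\}$. The optimal number of halvings in $N$ tokens is
$$H_N=\sup_{\text{gates}}\ \mathbb E\max\{j:\tau_j\le N\}.$$

After $j$ halvings, $\|\Phi_t\|\le2^{-j}$. Since the factors are nonexpansive, every interval $(s,t]$ with $\|\Phi_{s,t}\|\le\frac12$ contains a halving time.

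## 3 The Optimal Gate on an Arbitrary Stream

**Probes and excitation.** Let $\mathcal S$ be the set of positive semidefinite $d\times d$ matrices of trace one. A *probe* is an adapted sequence $(M_t)_{t\ge0}$ in $\mathcal S$. Its cost at token $t$, and the *excitation* of the stream, are
$$c_t(M)=\mathbb E_{t-1}|M_tk_t|+\big\|\mathbb E_{t-1}M_t-M_{t-1}\big\|_*,\qquad \mathcal E_N=\inf_M\ \mathbb E\sum_{t=1}^Nc_t(M).\tag{2}$$
A rank-one probe $x_tx_t^\top$ is a moving direction. It pays $|\langle x_t,k_t\rangle|$ for overlapping the key, and it pays for the predictable part of its motion. The minimization in (2) is convex and involves neither gains nor matrix products.

**Theorem 3.1 (Excitation law).** *For every stream and every $N$,*
$$\tfrac14H_N\ \le\ \mathcal E_N\ \le\ Cd^3\,(H_N+1).$$

**Mechanism.** One token changes $\operatorname{tr}(M_t\Phi_t)$ by at most $2c_t$ in conditional mean, so every halving has a price. For the converse, we evaluate the value function of the gate's control problem at a Gaussian matrix $G$. If few halvings are possible, then reflecting or shrinking $G$ along a key gains little in total. Two Gaussian identities then show that the correlation of the value function with $GG^\top$ yields a cheap probe (Appendix B.1).

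**When some gate converges.** Call a gate *convergent* if almost surely $\Phi_{s,t}\to0$ as $t\to\infty$ for every $s$. Equivalently, it has infinitely many halvings. The factor $d^3$ does not affect this question, and the criterion is exact.

**Theorem 3.2 (Convergence criterion).** *A stream admits a convergent gate if and only if $\sum_tc_t(M)=\infty$ almost surely for every probe $M$. A deterministic sequence of keys admits convergent gains in $[0,2]$ if and only if*
$$\sum_t\big(|\langle x_t,k_t\rangle|+|x_t-x_{t-1}|\big)=\infty\quad\text{for every sequence of unit vectors }x_t .$$

**Markov access.** Let $X_t$ be an irreducible finite Markov chain with kernel $T$ and stationary law $\pi$. Let $k_t=k(X_t)$, where the keys $k(i)$ span $\mathbb R^d$. Gates see the chain and may use independent randomness.

The *learning time* is $\tau^\star=\max_i\inf_{\text{gates}}\mathbb E[\tau_1\mid X_0=i]$. Let $t_{\rm hit}$ be the largest expected hitting time of the chain, and put
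$$h=\min_{M_i\in\mathcal S}\ \sum_i\pi_i\Big(|M_ik(i)|+\Big\|\sum_jT_{ij}M_j-M_i\Big\|_*\Big).\tag{3}$$

**Corollary 3.3 (Markov access).** *We have*
$$\frac1{4h}\le\tau^\star\le\frac{Cd^3}{h}+t_{\rm hit},$$
*and some gate has $R(p)\le2p\tau^\star$ for all $p$. For fixed $T$ and $d$, $\tau^\star=\Theta(\mu^{-1/2})$ uniformly over all dictionaries, where $\mu=\lambda_{\min}\big(\sum_i\pi_ik(i)k(i)^\top\big)$.*

Like the compatibility matrix of Anonymous (2026), the semidefinite program (3) couples key geometry with access order. It requires neither reversibility nor small separation, and it covers all gates at once.

**Independent keys.** For i.i.d. keys, define $\tau^\star=\inf_{\text{gates}}\mathbb E\tau_1$ and assume $\Sigma=\mathbb Ekk^\top\succ0$.

**Corollary 3.4 (First moments set the learning time).** *Let $h_0=\min_{M\in\mathcal S}\mathbb E|Mk|$ and $h_1=\min_{|x|=1}\mathbb E|\langle x,k\rangle|$. Then*
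$$\frac1{4h_0}\le\tau^\star\le\frac{Cd}{h_0},\qquad \frac{h_1}{\sqrt d}\le h_0\le h_1 .$$

Gains at most one are governed by $\mu=\min_{|x|=1}\mathbb E\langle x,k\rangle^2$ (Proposition 5.2). Widening the range to $[0,2]$ therefore removes the square, for every key distribution.

**Planar keys.** In dimension two the program can be solved up to a constant.

**Corollary 3.5 (The plane).** *For unit keys in $\mathbb R^2$, let $\mathcal V_N=\sum_{t=2}^N\mathbb E\|\mathbb E_{t-1}P_t-P_{t-1}\|_*$. Then $\mathcal V_N/4\le\mathcal E_N\le\mathcal V_N$, so $H_N+1=\Theta(\mathcal V_N+1)$.*

Three examples show the range of this formula.

- Two keys at angle $2\varphi$ that switch with probability $\rho$ allow $\Theta(\rho\sin2\varphi)$ halvings per token.
- A key whose angle performs a random walk with small steps $\pm\varepsilon$ allows only $\Theta(\varepsilon^2)$. If the gate sees one token ahead, the rate becomes $\Theta(\varepsilon)$.
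- Keys that alternate between $e_1$ and $(\cos\frac1t,\sin\frac1t)$ admit a convergent gate, although $\sum_t\langle e_2,k_t\rangle^2<\infty$. By (13) below, no gate with gains at most one converges on them.

## 4 An Explicit Accelerating Gate

The gate behind Theorem 3.1 solves a dynamic program. We now give one that is cheap to run.

**Assumption 4.1 (Dual vectors).** The keys are independent, which includes deterministic sequences. For each $t$ there is a vector $z_t$, given by a deterministic function of $k_t$, such that for all $s<t$,
$$|z_t|\le\Lambda,\qquad 0\le b_t:=\langle z_t,k_t\rangle\le\nu,\qquad \Big\|\sum_{j=s+1}^t\big(I-\mathbb Ez_jk_j^\top\big)\Big\|_F\le\Gamma .$$

For a large absolute constant $C_0$, put
$$m=16d,\qquad K=\sqrt d\,\Lambda+\nu d+d^2+d^{3/2}\Gamma,\qquad \delta=\frac1{C_0K\log K},\qquad n=\lceil3/\delta\rceil .$$

**Construction 4.1 (Reflect–shrink gate).** Work in phases of $n$ tokens, with time counted from the start of the phase. Draw a standard Gaussian matrix $G_0\in\mathbb R^{d\times m}$. Let
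$$D_t=\sum_{j\le t}\big(I-\mathbb Ez_jk_j^\top\big),\qquad w_t(G)=1+\delta\operatorname{tr}\big(D_t(GG^\top-mI)\big).$$
At token $t$, set $G=G_{t-1}$ and $w=w_{t-1}(G)$, and compute
$$\alpha=\delta\,\big\langle G^\top(z_t-b_tk_t),\,G^\top k_t\big\rangle_+,\qquad \beta=\delta\,b_t\,|G^\top k_t|^2 .$$
If $\alpha+\beta\ge w$, set $\theta_t=0$. Otherwise set

- $\theta_t=2$ with probability $\alpha/w$;
- $\theta_t=1-\zeta$ with probability $\beta/w$, where $\Pr(\zeta\le x)=x^m$ on $[0,1]$;
- $\theta_t=0$ with the remaining probability.

Finally put $G_t=e^{\delta}A_t(\theta_t)G_{t-1}$.

The gate never reads the values or the memory. If it maintains $GG^\top$ alongside $G$, it takes $O(d^2)$ operations per token.

**Theorem 4.1 (Explicit gate).** *Under Assumption 4.1, Construction 4.1 satisfies $\mathbb E\|\Phi_t\|^2\le2^{-\lfloor t/n\rfloor}$. Hence $R(p)\le2np$.*

**Mechanism.** Reflections cannot shrink any single error, but they can reshape a distribution of errors. The probabilities are chosen so that a Gaussian cloud contracts at the same rate $\delta$ in every direction, weak or strong. A wide Gaussian matrix is well conditioned, so the whole error map contracts with it.

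**Corollary 4.2 (Square-root rates).**

*(i) Suppose the keys are i.i.d. with known $\Sigma$, and $k^\top\Sigma^{-1}k\le\nu$ almost surely. If $\mu=\lambda_{\min}(\Sigma)\le1/(\nu d)$, then Theorem 4.1 holds with*
$$n\le C\sqrt{\nu d/\mu}\,\log(1/\mu).$$

*(ii) Suppose a deterministic sequence splits into consecutive blocks of $\ell$ keys, and each block average of $kk^\top$ lies between $\frac34\Sigma$ and $\frac54\Sigma$ for some $\Sigma\succeq\mu I$. Then Theorem 4.1 holds with $n\le C\ell d^{5/2}\mu^{-1/2}\log(\ell/\mu)$, for a gate that knows only $\Sigma$, $\ell$ and the keys seen so far.*

The condition $\mu\le1/(\nu d)$ describes exactly the range where $\sqrt{\nu d/\mu}\le1/\mu$. Part (ii) needs no model of the access order. It covers every cyclic order and every sequence of reshuffles. It also applies to a random stream for as long as the blocks satisfy its hypothesis, and $\Sigma$ may then be estimated from an earlier block.

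**Proposition 4.3 (Matching lower bound).** *For every even $d$ and every $0<\mu\le d^{-2}$, there is an i.i.d. key law with $\lambda_{\min}(\Sigma)=\mu$ and $\nu=d$ such that*
$$\tau^\star\ge\frac{d}{12\sqrt\mu}\ge\frac{\sqrt d}{12\,h_0}.$$
*On this law, no gate has $R(p)\le\frac14$ unless $1/p\ge d/(12\sqrt\mu)$.*

Thus Corollary 4.2(i) is sharp in both $d$ and $\mu$ up to the logarithm. The factor $d$ in Corollary 3.4 cannot be lowered below order $\sqrt d$.

## 5 Comparison with Momentum

The probes that limit gates also limit momentum.

**Proposition 5.1 (Momentum under Markov access).** *Start the chain of Corollary 3.3 from $\pi$, and run (1) with any gate. Suppose $\mathbb E\big[\|\Phi_t\|+\|S_t\|\mid X_t\big]\le a$ for all $t$. Then $R(p)\le\frac14$ requires $1/p\ge(1-\eta)/(6ah)$.*

A gate alone reaches this risk at horizon $Cd^3/h+8t_{\rm hit}$. Apart from the hitting time, momentum can therefore save at most a factor $Cd^3a/(1-\eta)$, whatever the conditioning of the keys. The advantage of a gate over fixed momentum has no such bound.

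**Proposition 5.2 (Rules that need $1/\mu$ tokens).** *Let the keys be i.i.d., and let $x$ be a unit eigenvector of $\Sigma$ for its least eigenvalue $\mu>0$. Then $\mathbb E|\Phi_Qx|^2\le\frac14$ requires*

*(i) $1/p\ge1/(4\mu)$ for every gate with gains in $[0,1]$;*

*(ii) $1/p\ge(1-\|\Sigma\|)/(6\mu)$ for momentum with any constants $\eta\in[0,1)$ and $\theta>0$.*

Both bounds are of known type. Part (i) is the usual energy estimate. Part (ii) parallels Kidambi et al. (2018) and the Gaussian bound of Morwani et al. (2026). We prove them for the present risk so that the comparison is complete.

Table 1: Query horizon needed for risk $\frac14$ on i.i.d. keys with $\|\Sigma\|\le\frac12$, leverage at most $\nu$, and $\mu\le1/(\nu d)$.

| Rule | Horizon | Result |
|---|---|---|
| Any gate in $[0,1]$ | $\Omega(1/\mu)$ | Proposition 5.2(i) |
| Momentum, any constant $(\eta,\theta)$ | $\Omega(1/\mu)$ | Proposition 5.2(ii) |
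| Reflect–shrink gate in $[0,2]$ | $O\big(\sqrt{\nu d/\mu}\,\log(1/\mu)\big)$ | Corollary 4.2(i) |

The per-token advantage of momentum observed by Anonymous (2026) is measured against constant gains. In the setting of Table 1, allowing the gain to vary reverses the ranking, by a factor that diverges as $\mu\to0$ with $\nu$ and $d$ fixed.

## 6 Limitations

We assume a fixed target, noiseless values and no forgetting gate. We do not know the best power of $d$ in Theorem 3.1. For a general stream, the gate it provides depends on the law of the stream and need not be efficient.

Construction 4.1 is efficient, but it keeps $O(d^2)$ numbers and uses covariance information. Recursive least squares learns faster with such resources, by leaving the delta-rule family. Our results describe what the gain alone can do, and we have not tested whether trained gates approach this limit. The momentum bounds take $\eta$ constant.

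## 7 Conclusion

On every key stream, an $L^1$ convex program determines the best performance of the delta rule up to a polynomial factor in the dimension. The same program decides exactly whether convergence is possible. For independent keys of bounded leverage and for every fixed Markov access kernel, gains in $[0,2]$ give a square-root dependence on the weakest eigenvalue. They do so with no momentum, no control over the order of the keys, and no increase of the error at any step.

## A Auxiliary Lemmas

Let $m=16d$. Let $\gamma$ denote the standard Gaussian law on $\mathbb R^{d\times m}$ and also its density. Write
$$\Xi=GG^\top-mI,\qquad \kappa(G)=\|G\|/\sigma_{\min}(G),$$
where $\sigma_{\min}$ is the $d$th singular value. We use two published bounds.

- Each of the events $\|G\|\ge\sqrt m+\sqrt d+y$ and $\sigma_{\min}(G)\le\sqrt m-\sqrt d-y$ has probability at most $e^{-y^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).
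- For $y\ge1$, the event $1/\sigma_{\min}(G)\ge ye\sqrt m/(m-d+1)$ has probability at most $y^{-(m-d+1)}$ (Halko et al., 2011, Proposition 10.4).

They imply
$$\Pr(\|G\|>7\sqrt d)\le e^{-4},\qquad \Pr(\sigma_{\min}(G)<\sqrt d)\le e^{-4},\qquad \mathbb E\|G\|^4\le Cd^2,\qquad \mathbb E\kappa^2\le C.\tag{4}$$

**Lemma A.1 (Gaussian identities).** *Let $k$ be a unit vector, $A(\theta)=I-\theta kk^\top$ and $r=G^\top k$.*

*(i) The map $G\mapsto A(2)G$ preserves $\gamma$, negates $r$, and fixes $G^\top y$ for every $y\perp k$.*

*(ii) Let $G$ have law $m^{-1}|r|^2\gamma$, and let $\zeta$ be independent of $G$ with $\Pr(\zeta\le x)=x^m$. Then $A(1-\zeta)G$ has law $\gamma$.*

*(iii) For every nonzero $d\times d$ matrix $X$, under $\gamma$,*
$$\mathbb E\operatorname{tr}(X\Xi)^2\le2m\|X\|_F^2,\qquad \Pr\big(|\operatorname{tr}(X\Xi)|\ge y\sqrt m\|X\|_F\big)\le2e^{2-y}.$$

*Proof.* Part (i) is orthogonal invariance.

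In (ii), the component $A(1)G$ keeps its Gaussian law and is independent of $r$. The vector $r$ is rotation invariant, with $|r|^2\sim\chi^2_{m+2}$. The update replaces $r$ by $\zeta r$. Since $\zeta^2\sim\mathrm{Beta}(m/2,1)$, we get $|\zeta r|^2\sim\chi^2_m$.

In (iii), $\operatorname{tr}(X\Xi)=\sum_ix_i(\chi_i-m)$, where the $x_i$ are the eigenvalues of the symmetric part of $X$ and the $\chi_i$ are independent $\chi^2_m$ variables. This gives the second moment. For $|u|\le\frac14$ we have $-u-\frac12\log(1-2u)\le2u^2$. Since $\sqrt m\ge4$, it follows that $\mathbb E\exp\big(\pm\operatorname{tr}(X\Xi)/(\sqrt m\|X\|_F)\big)\le e^2$. Markov's inequality gives the tail bound. □

**Lemma A.2 (Smooth positive part).** *There is a $C^2$ map $\Psi$ from the symmetric matrices of trace one to $\mathcal S$ such that, for all $k$ and all traceless symmetric $X$,*
$$|\Psi(L)k|\le\sqrt{2d}\,|L_+k|,\qquad \|D\Psi(L)[X]\|_F\le6\sqrt{2d}\,\|X\|_F,\qquad \|D^2\Psi(L)[X,X]\|_F\le96d\,\|X\|_F^2 .$$

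*Proof.* Put $e=2+1/d$, $\psi(L)=L_+^{e}$, $T=\operatorname{tr}\psi(L)$ and $\Psi=\psi/T$. Let $a=\|L_+\|$ and $\omega=a^{e-2}/T$. We have $a^e\le T$. Since $\operatorname{tr}L_+\ge1$, we also have $T\ge d^{1-e}$. Hence
$$\omega\le T^{-2/e}\le d^{\,2-2/e}\le2d,\qquad a^{e-1}\le T\sqrt\omega .$$
The first claim follows from $|\psi(L)k|\le a^{e-1}|L_+k|$.

The scalar function $x_+^e$ is $C^2$. In an eigenbasis of $L$, the Daleckii–Krein formulas (Bhatia, 1997, Section V.3) express the derivatives through divided differences:
$$D\psi[X]_{ij}=\psi^{[1]}(\lambda_i,\lambda_j)X_{ij},\qquad D^2\psi[X,X]_{il}=2\sum_j\psi^{[2]}(\lambda_i,\lambda_j,\lambda_l)X_{ij}X_{jl}.$$
Here $|\psi^{[1]}|\le3a^{e-1}$ and $2|\psi^{[2]}|\le6a^{e-2}$. Moreover,
$$|DT[X]|=e\,|\operatorname{tr}(L_+^{e-1}X)|\le3\sqrt{a^{e-2}T}\,\|X\|_F .$$
So the first derivatives of both $\psi$ and $T$ are at most $3T\sqrt\omega\|X\|_F$, and their second derivatives are at most $6T\omega\|X\|_F^2$. Since $\|\psi\|_F\le T$, the quotient rule bounds the derivatives of $\Psi$ by $6\sqrt\omega\|X\|_F$ and $48\omega\|X\|_F^2$. □

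## B Proofs for Arbitrary Streams

### B.1 Proof of Theorem 3.1

*Step 1: every halving has a price.* Fix a gate and a probe. Let $\hat\Phi_t=\Phi_{\tau_j,t}$, where $\tau_j$ is the last halving time not exceeding $t$. Put $y_t=\operatorname{tr}(M_t\hat\Phi_t)$, so that $y_0=1$ and $y_t\le1$.

Let $y_t^-=\operatorname{tr}(M_tA_t(\theta_t)\hat\Phi_{t-1})$. At a halving time, $y_t=1$ and $y_t^-\le\frac12$. At all other times, $y_t=y_t^-$. Also
$$y_t^--y_{t-1}=\operatorname{tr}\big((M_t-M_{t-1})\hat\Phi_{t-1}\big)-\theta_t\,k_t^\top\hat\Phi_{t-1}M_tk_t,$$
whose conditional mean given $\mathcal F_{t-1}$ is at least $-2c_t(M)$. Summing over $t$,
$$0\ge\mathbb Ey_N-1\ge\tfrac12\mathbb E\max\{j:\tau_j\le N\}-2\,\mathbb E\sum_{t\le N}c_t(M).$$
Hence $H_N\le4\mathcal E_N$. The remaining steps construct a cheap probe. Write $\bar H=H_N+1$.

*Step 2: a control problem.* Let $J=[I_d\ \ 0]\in\mathbb R^{d\times m}$ and $g(G)=\min\{1,(2-4\|G\|)_+\}$. Starting from $B_N=0$, define random functions of $G\in\mathbb R^{d\times m}$ backward in time:
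$$Z_t(G)=\max\{B_t(G),\ B_t(J)+g(G)\},\qquad U_t(G)=\max_{\theta\in[0,2]}Z_t(A_t(\theta)G),\qquad B_{t-1}=\mathbb E_{t-1}U_t .$$
All of them are bounded and $4$-Lipschitz. We regard them as random elements of the Polish space $C(\mathbb R^{d\times m})$ and use regular conditional distributions. Statements about them then hold for all $G$ simultaneously.

Define a gate as follows. Start from $G_0=J$. Let $\theta_t$ be the least maximizer in $U_t(G_{t-1})$, and put $G'=A_t(\theta_t)G_{t-1}$. If $Z_t(G')>B_t(G')$, collect the reward $g(G')$ and reset $G_t=J$. Otherwise put $G_t=G'$.

The collected reward plus $B_t(G_t)$ is a martingale, so the expected total reward is $\mathbb EB_0(J)$. Each positive reward is at most one and closes an interval $(s,t]$ with $\|\Phi_{s,t}\|\le\frac12$. These intervals are disjoint, and each contains a halving time. Thus $\mathbb EB_0(J)\le H_N$.

*Step 3: properties of the value function.* Backward induction gives two facts.

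- If $Y$ is an $m\times m$ matrix with $\|Y\|\le1$, then $Z_t(GY)\ge Z_t(G)$ and $B_t(GY)\ge B_t(G)$. Indeed $g$ has this property, and the updates act on the left.
- We have $B_t(J)\le Z_t\le B_t(J)+1$. Indeed this holds whenever $B_t$ has oscillation at most one, and it implies that $U_t$ and $B_{t-1}$ have oscillation at most one.

If $\sigma_{\min}(G)\ge1$, then $g(G)=0$ and $J=GY$ for some $\|Y\|\le1$. So $Z_t(G)=B_t(J)$, and in particular $Z_t(J)=B_t(J)$. If $\|G\|\le\frac14$, then $Z_t(G)=B_t(J)+1$. Therefore $V_t=1+Z_t(J)-Z_t$ takes values in $[0,1]$ and satisfies
$$V_t(G)=0\ \text{ if }\|G\|\le\tfrac14,\qquad V_t(G)=1\ \text{ if }\sigma_{\min}(G)\ge1 .\tag{5}$$

Define $\Delta_t=Z_{t-1}-\mathbb E_{t-1}Z_t$. Since $Z_{t-1}\ge B_{t-1}$ and the gain $0$ is allowed, for every fixed $G$,
$$\Delta_t(G)\ge\mathbb E_{t-1}\big[U_t(G)-Z_t(G)\big]\ge0,\qquad \sum_{t=1}^N\mathbb E\Delta_t(G)\le\mathbb EZ_0(G)\le\bar H .\tag{6}$$

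*Step 4: removing the scale.* For $G$ of full rank, put
$$F_t(G)=\int_0^\infty\big(V_t(\lambda G)-\mathbf 1_{\lambda>1}\big)\frac{d\lambda}\lambda .$$
By (5), $\log\sigma_{\min}(G)\le F_t(G)\le\log(4\|G\|)$. A change of variables and Step 3 give, for $c>0$ and invertible $Y$,
$$F_t(cG)=F_t(G)+\log c,\qquad F_t(GY)\le F_t(G)+\log\|Y\| .\tag{7}$$

We have $\mathbb E_{t-1}V_t(\lambda G)-V_{t-1}(\lambda G)=\Delta_t(\lambda G)-\Delta_t(J)$. By (5), this vanishes unless $1/(4\|G\|)<\lambda<1/\sigma_{\min}(G)$. Integrating (6) over that window,
$$\sum_{t=1}^N\mathbb E\big|\mathbb E_{t-1}F_t(G)-F_{t-1}(G)\big|\le2\bar H\log(4\kappa(G)).\tag{8}$$

Now fix $\theta\in[0,2]\setminus\{1\}$. The difference $V_t(\lambda G)-V_t(\lambda A_t(\theta)G)$ is at most $U_t(\lambda G)-Z_t(\lambda G)$. By (5), it is nonpositive unless $1/(4\|G\|)<\lambda<1/(|1-\theta|\sigma_{\min}(G))$. This window does not depend on $t$ or on the key. So (6) gives
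$$\sum_{t=1}^N\mathbb E\big(F_t(G)-F_t(A_t(\theta)G)\big)_+\le\bar H\log\frac{4\kappa(G)}{|1-\theta|}.\tag{9}$$

*Step 5: a Gaussian moment.* Let $\mathbb E_G$ denote integration over $G\sim\gamma$, independent of the stream. Define the adapted symmetric matrices
$$L_t=\mathbb E_G\big[F_t(G)\,\Xi\big].$$
By (4), $F_t\in L^2(\gamma)$. For symmetric $X$, we may therefore differentiate the density of $e^{uX}G$ under the integral, which gives
$$\operatorname{tr}(XL_t)=\frac{d}{du}\Big|_{u=0}\mathbb E_GF_t(e^{uX}G).$$
Taking $X=I$ and using (7) gives $\operatorname{tr}L_t=1$.

For general $X$, write $e^{uX}G=G\exp(uG^\dagger XG)$, where $G^\dagger$ is the pseudoinverse. For $u>0$, (7) yields $F_t(e^{uX}G)-F_t(G)\le u\kappa(G)\|X\|$. Hence
$$\|L_t\|_*\le\mathbb E\kappa\le C .$$

*Step 6: the cost of $L_t$.* Since $\mathbb E\|\Xi\|_F^2=md(d+1)$, bounds (8) and (4) give
$$\sum_{t=1}^N\mathbb E\|\mathbb E_{t-1}L_t-L_{t-1}\|_F\le Cd^{3/2}\bar H .\tag{10}$$
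Next use the identity
$$\|L_t-L_{t-1}\|_F^2=\|L_t\|_F^2-\|L_{t-1}\|_F^2-2\langle L_{t-1},L_t-L_{t-1}\rangle .$$
Take expectations and sum. By (10) and $\|L_t\|_F\le C$,
$$\sum_{t=1}^N\mathbb E\|L_t-L_{t-1}\|_F^2\le Cd^{3/2}\bar H .\tag{11}$$

It remains to control the overlap with the keys. Suppose $|k_t|=1$, and write $r=G^\top k_t$ and $\partial_\theta F=F_t(G)-F_t(A_t(\theta)G)$. For a unit vector $y\perp k_t$, both $\partial_2F$ and $\langle G^\top y,r\rangle$ change sign under the reflection. Lemma A.1(i) gives
$$y^\top L_tk_t=\mathbb E_G\big[F_t(G)\langle G^\top y,r\rangle\big]=\mathbb E_G\big[(\partial_2F)_+\langle G^\top y,r\rangle\big]\le\mathbb E_G\big[\|G\|^2(\partial_2F)_+\big].$$
Lemma A.1(ii) gives
$$k_t^\top L_tk_t=\mathbb E_G\big[F_t(G)(|r|^2-m)\big]=\mathbb E_{G,\zeta}\big[|r|^2\,\partial_{1-\zeta}F\big]\le\mathbb E_{G,\zeta}\big[\|G\|^2(\partial_{1-\zeta}F)_+\big].$$

For $b\ge0$ and real $x$ we have $x_+\le|x+b|$, so $|L_+k|\le|(L+bI)k|$. Choosing $b=(-k_t^\top L_tk_t)_+$ yields
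$$|(L_t)_+k_t|\le|(I-P_t)L_tk_t|+(k_t^\top L_tk_t)_+ .$$
A zero key contributes nothing. Sum over $t$, and apply (9), (4) and $\mathbb E\log(1/\zeta)=1/m$:
$$\sum_{t=1}^N\mathbb E|(L_t)_+k_t|\le\bar H\,\mathbb E_G\big[\|G\|^2\big(2\log(4\kappa)+1/m\big)\big]\le Cd\,\bar H .\tag{12}$$

*Step 7: the probe.* Put $M_t=\Psi(L_t)$ for $t\le N$, with $\Psi$ from Lemma A.2, and keep it constant afterwards. By (12), $\sum_{t\le N}\mathbb E|M_tk_t|\le Cd^{3/2}\bar H$. Taylor's theorem and $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$ give
$$\|\mathbb E_{t-1}M_t-M_{t-1}\|_*\le Cd\,\|\mathbb E_{t-1}L_t-L_{t-1}\|_F+Cd^{3/2}\,\mathbb E_{t-1}\|L_t-L_{t-1}\|_F^2 .$$
By (10) and (11), the total expected cost is at most $Cd^3\bar H$. □

### B.2 Proof of Theorem 3.2

*Step 1: necessity.* Suppose that a probe satisfies $\sum_tc_t(M)\le b$ with positive probability. The indicator $I_t$ of $\{\sum_{s\le t}c_s(M)\le b\}$ is $\mathcal F_{t-1}$-measurable and nonincreasing in $t$.

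On the stream $I_tk_t$, the stopped probe with increments $I_t(M_t-M_{t-1})$ has total cost at most $b$. By Theorem 3.1, every gate has at most $4b$ expected halvings on that stream. The two streams coincide on $\{\sum_tc_t\le b\}$, so no gate is convergent.

*Step 2: sufficiency.* Suppose that no gate is convergent. Let $p_s$ be the essential supremum, over gates, of
$$\Pr\big(\|\Phi_{s,t}\|\le\tfrac12\text{ for some }t\ \big|\ \mathcal F_s\big).$$
It equals the supremum over a countable family of gates. So on $\{p_s>\frac12\}$ we can choose, in an $\mathcal F_s$-measurable way, a gate and a finite deadline with conditional success probability above $\frac12$.

If almost surely $p_s>\frac12$ infinitely often, we could wait for such an $s$, make an attempt, and repeat. The conditional Borel–Cantelli lemma would then give a convergent gate. Hence, for some $s$, the event $\Omega_0=\{p_t\le\frac12\text{ for all }t\ge s\}$ has positive probability.

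Let $I_t$ indicate that $t>s$ and that $p_u\le\frac12$ for all $s\le u<t$. On the stream $I_tk_t$, each further halving has conditional probability at most $\frac12$. So $H_N\le1$ for all $N$, and Theorem 3.1 supplies probes $M^{(N)}$ whose expected cost on the first $N$ tokens is at most $Cd^3$.

Pass to a subsequence along which $M^{(N)}_t$ converges weakly in $L^2(\mathcal F_t)$ for every $t$. The limit is a probe, because $\mathcal S$ is closed and convex. Each expected partial cost is convex and $L^2$-continuous, hence weakly lower semicontinuous. The limit therefore has finite expected total cost on the modified stream. On $\Omega_0$, its costs on the two streams agree for $t>s$. So its cost on the original stream is finite with positive probability.

*Step 3: deterministic keys.* Take the trivial filtration. Unit vectors with a finite sum give the finite-cost probe $x_tx_t^\top$.

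Conversely, a finite-cost probe has finite variation, so it converges to some $M_\infty\in\mathcal S$. Choose a unit vector $y$ with $M_\infty y\ne0$. For large $t$, put $x_t=M_ty/|M_ty|$. This sequence has finite variation, and $|\langle M_ty,k_t\rangle|\le|M_tk_t|$ is summable. □

### B.3 Proofs of Corollaries 3.3–3.5

**Proof of Corollary 3.3.** *Step 1: renewal.* The time $\tau^\star$ is finite, because projecting once on each key gives a product of norm below one. Let $\tau_\star$ be defined like $\tau^\star$, with the minimum over starting states in place of the maximum. Start the chain from $\pi$. If $n$ is the number of halvings by time $N$, then
$$\tau_{n+1}=\sum_{j\ge0}(\tau_{j+1}-\tau_j)\mathbf 1_{\tau_j\le N}.$$

For any gate, each increment has conditional mean at least $\tau_\star$, by the strong Markov property. Switching to a nearly optimal gate after time $N$ makes $\mathbb E\tau_{n+1}\le N+\tau^\star+\epsilon$.

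If instead we restart a nearly optimal gate at every halving, each increment has conditional mean at most $\tau^\star+\epsilon$, and $\tau_{n+1}>N$. The two observations give
$$\frac N{\tau^\star}\le H_N+1\le\frac{N+\tau^\star}{\tau_\star}.$$
For small $\epsilon$, the restarted gate also satisfies, from any start,
$$R(p)\le p\sum_t\mathbb E\|\Phi_t\|^2\le p(\tau^\star+\epsilon)\sum_{j\ge0}4^{-j}\le2p\tau^\star .$$

*Step 2: comparison with $h$.* A minimizer of (3) gives a probe $M_{X_t}$ of expected cost $h$ per token. Hence $H_N\le4Nh$, and letting $N\to\infty$ gives $\tau^\star\ge1/(4h)$.

In Appendix B.1, backward induction shows that $Z_t$ depends on the past only through $X_t$. The probe constructed there thus has the form $M_t(X_t)$. Substitute $M_i=N^{-1}\sum_{t=1}^NM_t(i)$ into (3). By convexity, with a boundary term of at most $2$,
$$Nh\le Cd^3(H_N+1)+2 .$$
Letting $N\to\infty$ gives $\tau_\star\le Cd^3/h$. Waiting for the best starting state gives $\tau^\star\le\tau_\star+t_{\rm hit}$.

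*Step 3: a fixed kernel.* The constant probe along the weakest eigenvector gives $h\le\sqrt\mu$. Conversely, take a minimizer of (3) and put $\bar M=\sum_i\pi_iM_i$. The operator $I-T$ is invertible on functions of $\pi$-mean zero, so $\|M_i-\bar M\|_*\le C_Th$ for a constant $C_T$ depending only on $T$. Therefore
$$(1+C_T)h\ge\sum_i\pi_i|\bar Mk(i)|\ge\Big(\pi_{\min}\sum_i\pi_i|\bar Mk(i)|^2\Big)^{1/2}\ge\sqrt{\pi_{\min}\mu/d}.\qquad\square$$

**Proof of Corollary 3.4.** The renewal bounds hold with $\tau_\star=\tau^\star$. Constant probes give $H_N\le4Nh_0$.

For i.i.d. keys, the matrices $L_t$ are deterministic and $\operatorname{tr}(L_t)_+\ge1$. Each term in (12) is therefore at least $h_0$, and $Nh_0\le Cd(H_N+1)$. Letting $N\to\infty$ proves the bounds on $\tau^\star$.

Rank-one matrices give $h_0\le h_1$. For $M=\sum_i\lambda_ix_ix_i^\top\in\mathcal S$ with orthonormal $x_i$, Jensen's inequality gives
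$$\mathbb E|Mk|\ge\Big(\sum_i\lambda_i^2\big(\mathbb E|\langle x_i,k\rangle|\big)^2\Big)^{1/2}\ge\frac{h_1}{\sqrt d}.\qquad\square$$

**Proof of Corollary 3.5.** The probe $M_t=I-P_t$, with $M_0=\mathbb E_0M_1$, costs $\mathcal V_N$.

For any $M\in\mathcal S$, the matrix $M-(I-P_t)$ is symmetric, traceless and $2\times2$. Its nuclear norm therefore equals $2|Mk_t|$. The triangle inequality then bounds $\mathcal V_N$ by four times the expected cost of any probe. □

## C Proofs for the Explicit Gate

### C.1 Proof of Theorem 4.1

Consider one phase. Write $\|\cdot\|_1$ for the total variation norm of a signed measure. We show that the law of $G_t$ stays close to the signed measure $w_t\gamma$. The two agree at $t=0$.

*Step 1: one update.* Condition on $k=k_t$, which is independent of $G_{t-1}$. Put $z=z_t$, $b=b_t$, $r=G^\top k$ and $r'=G^\top(z-bk)$. Let $\mathcal B=\{\alpha+\beta\ge w_{t-1}\}$.

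Apply the random map $G\mapsto A_t(\theta_t)G$ to $w_{t-1}\gamma$. It reflects the mass $\alpha\gamma$ and shrinks the mass $\beta\gamma$, except on $\mathcal B$, where it does nothing. By Lemma A.1(i) and (ii), the full masses $\alpha\gamma$ and $\beta\gamma$ have images $\delta(-\langle r',r\rangle)_+\gamma$ and $\delta bm\,\gamma$. The result is therefore
$$\big(w_{t-1}-\delta\langle r',r\rangle-\delta b(|r|^2-m)\big)\gamma=\big(w_{t-1}-\delta\operatorname{tr}(zk^\top\Xi)\big)\gamma,$$
up to an error of norm at most $2\mathbb E_G[(\alpha+\beta)\mathbf 1_{\mathcal B}]$. Averaged over $k$, the right side equals $(w_t-\delta\operatorname{tr}\Xi)\gamma$.

*Step 2: the exceptional set.* On $\mathcal B$, at least one of $\alpha\ge\frac14$, $\beta\ge\frac14$ and $w_{t-1}\le\frac12$ holds. For large $C_0$ we have $\delta bm\le\frac18$. Hence $|\operatorname{tr}(X\Xi)|\ge1/(8\delta)$ for one of the matrices
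$$X=(z-bk)k^\top,\qquad X=bkk^\top,\qquad X=D_{t-1}.$$
Each satisfies $\sqrt m\|X\|_F\le4K$. Since $K\ge4$, Lemma A.1(iii) gives, for large $C_0$,
$$\gamma(\mathcal B)\le6e^2K^{-C_0/32}\le\delta^4,\qquad \mathbb E_G(\alpha+\beta)^2\le1 .$$
By Cauchy–Schwarz, the error in Step 1 is at most $2\delta^2$.

*Step 3: rescaling.* The maps $(\mathcal T_uf)(G)=e^{umd}f(e^uG)$ form a group of $L^1$ isometries. The map $\mathcal T_\delta$ sends the law of $G_t$ to the law of $A_t(\theta_t)G_{t-1}$.

At $u=0$, the first two derivatives of $\mathcal T_u\gamma$ are $-(\operatorname{tr}\Xi)\gamma$ and $\big((\operatorname{tr}\Xi)^2-2\|G\|_F^2\big)\gamma$. The second has norm at most $4md$, so
$$\|\mathcal T_\delta\gamma-(1-\delta\operatorname{tr}\Xi)\gamma\|_1\le2md\,\delta^2 .$$
For $f=\operatorname{tr}(D_t\Xi)$, the derivative of $\mathcal T_u(f\gamma)$ at $u=0$ is $(2f+2m\operatorname{tr}D_t-f\operatorname{tr}\Xi)\gamma$. By Lemma A.1(iii), its norm is at most $Cd^{3/2}\Gamma$. Since $w_t=1+\delta f$,
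$$\|\mathcal T_\delta(w_t\gamma)-(w_t-\delta\operatorname{tr}\Xi)\gamma\|_1\le CK\delta^2 .$$

*Step 4: contraction.* Markov kernels do not increase $\|\cdot\|_1$. By Steps 1–3, the distance $\|\mathrm{law}(G_t)-w_t\gamma\|_1$ grows by at most $CK\delta^2$ per token. Also $\|w_n\gamma-\gamma\|_1\le\delta\sqrt{2m}\,\Gamma$. So, for large $C_0$,
$$\|\mathrm{law}(G_n)-\gamma\|_1\le CK\delta\le\tfrac12 .$$
By (4), with probability at least $\frac34-2e^{-4}>0.7$ we have both $\|G_n\|\le7\sqrt d$ and $\sigma_{\min}(G_0)\ge\sqrt d$. Since $G_n=e^{n\delta}\Phi_nG_0$, this event gives $\|\Phi_n\|\le7e^{-3}$. In all cases $\|\Phi_n\|\le1$, so
$$\mathbb E\|\Phi_n\|^2\le0.3+49e^{-6}<\tfrac12 .$$
Different phases are independent, which proves the first claim. Summing it against $\Pr(Q=t)\le p$ proves the second. □

### C.2 Proof of Corollary 4.2

(i) Take $z_t=\Sigma^{-1}k_t$. Then $\Gamma=0$, and we may take $\Lambda=\sqrt{\nu/\mu}$. Since $d=\mathbb Ek^\top\Sigma^{-1}k\le\nu$ and $\nu d\le1/\mu$, we get $K\le3\sqrt{\nu d/\mu}\le3/\mu$.

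(ii) Put $u_t=\Sigma^{-1/2}k_t$, $\epsilon=1/(40\ell d)$ and $Y_0=I$. Define, using only the keys seen so far,
$$z_t=\Sigma^{-1/2}Y_{t-1}u_t,\qquad Y_t=Y_{t-1}+\epsilon\,(I-Y_{t-1}u_tu_t^\top).$$
We claim that $\|Y_t-I\|\le\frac12$ at block boundaries, and that $\|Y_t-I\|\le\frac35$ at all times.

Index a block by $1,\dots,\ell$, and assume the claim at its start. The matrix $U=\sum_tu_tu_t^\top$ has spectrum in $[\frac34\ell,\frac54\ell]$. As long as $\|Y\|\le2$, the total variation of $Y$ within the block is at most $\epsilon(\ell+2\operatorname{tr}U)\le\frac1{10}$. By induction, the second bound holds throughout the block. At its end,
$$Y_\ell-I=(Y_0-I)(I-\epsilon U)+\epsilon(\ell I-U)-\epsilon\sum_s(Y_s-Y_{s-1})\sum_{t>s}u_tu_t^\top .$$
This has norm at most $\frac12(1-\frac34\epsilon\ell)+\frac14\epsilon\ell+\frac18\epsilon\ell=\frac12$, which proves the claim.

Since $|u_t|^2\le\frac54\ell$, we obtain $0\le b_t=u_t^\top Y_{t-1}u_t\le2\ell$ and $|z_t|\le2\sqrt{\ell/\mu}$. Finally,
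$$I-z_tk_t^\top=\epsilon^{-1}\Sigma^{-1/2}(Y_t-Y_{t-1})\Sigma^{1/2}$$
telescopes. As $\operatorname{tr}\Sigma\le\frac43$, we may take $\Gamma=56\ell d/\sqrt\mu$. Each block spans $\mathbb R^d$, so $\ell\ge d$ and $K\le C\ell d^{5/2}/\sqrt\mu$. □

### C.3 Proof of Proposition 4.3

Write $d=2n$ and $\varepsilon^2=n\mu\le\frac12$. Let $k=(\sqrt{1-\varepsilon^2}\,a,\ \varepsilon b)$, where $a$ and $b$ are independent and uniform on the unit sphere of $\mathbb R^n$. Then $\lambda_{\min}(\Sigma)=\mu$ and $k^\top\Sigma^{-1}k=d$.

Let $\Pi$ project onto the last $n$ coordinates. The increment of $\operatorname{tr}(\Pi\Phi_t)$ is $-\theta_tk_t^\top\Phi_{t-1}\Pi k_t$. For an $n\times n$ contraction $X$, we have $\mathbb E(a^\top Xb)^2\le1/n$. So the conditional mean of the absolute increment is at most $2(\varepsilon/\sqrt n+\varepsilon^2)$.

For a stopping time or an independent time $\sigma$ of finite mean, it follows that
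$$\mathbb E\|\Phi_\sigma\|\ge\frac1n\mathbb E\operatorname{tr}(\Pi\Phi_\sigma)\ge1-2\Big(\frac{2\sqrt\mu}d+\mu\Big)\mathbb E\sigma\ge1-\frac{6\sqrt\mu}{d}\,\mathbb E\sigma .$$
Taking $\sigma=\tau_1$ and $\sigma=Q$ gives the two lower bounds.

By convexity and invariance under $O(n)\times O(n)$, the minimum $h_0$ is attained at $M=n^{-1}\operatorname{diag}(cI,(1-c)I)$ for some $c\in[0,1]$. For this matrix, $|Mk|^2\ge\varepsilon^2(1-\varepsilon^2)/n^2\ge\mu/d$. Hence $h_0\ge\sqrt{\mu/d}$. □

## D Proofs for the Comparison with Momentum

**Proof of Proposition 5.1.** Use the probe $M_t=M_{X_t}$ given by a minimizer of (3). Its cost $c_t$ is a function of $X_{t-1}$ with mean $h$.

Put $u_t=\mathbb E\operatorname{tr}(M_tS_t)$. By (1) and the hypothesis, $|u_t-\eta u_{t-1}|\le2ah$. Hence $|u_t|\le2ah/(1-\eta)$, and
$$\mathbb E\operatorname{tr}(M_t\Phi_t)-\mathbb E\operatorname{tr}(M_{t-1}\Phi_{t-1})\ge u_t-ah\ge-\frac{3ah}{1-\eta}.$$
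Thus $\sqrt{R(p)}\ge\mathbb E\|\Phi_Q\|\ge1-3ah/((1-\eta)p)$. □

**Proof of Proposition 5.2.** Put $f_t=\Phi_tx$ and $q=1-p$.

(i) Let $r_t=\langle k_t,f_{t-1}\rangle$. For gains in $[0,1]$, we have $\sum_t\theta_t^2r_t^2\le\sum_t\theta_t(2-\theta_t)r_t^2\le1$. So on any stream, and for any unit vector $x$,
$$1-\langle x,f_t\rangle=\sum_{s\le t}\theta_sr_s\langle x,k_s\rangle\le\Big(\sum_{s\le t}\langle x,k_s\rangle^2\Big)^{1/2}.\tag{13}$$
Here this gives $\mathbb E\langle x,f_Q\rangle\ge1-\sqrt{\mu/p}$.

(ii) *Step 1: the mean.* Assume $\mathbb E|f_Q|^2\le\frac14$, and put $\Theta=q\theta/(1-q\eta)$. The mean $a_t=\mathbb E\langle x,f_t\rangle$ satisfies
$$a_t-a_{t-1}=\eta(a_{t-1}-a_{t-2})-\theta\mu a_{t-1},\qquad a_0=a_{-1}=1 .$$
Summing against $q^t$ gives $\mathbb E\langle x,f_Q\rangle=p/(p+\Theta\mu)$. Hence $p\le\Theta\mu$.

*Step 2: the response to noise.* The vectors $\xi_t=(\Sigma-P_t)f_{t-1}$ are martingale differences, and
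$$\mathbb E|\xi_t|^2=\mathbb Ef_{t-1}^\top(\Sigma-\Sigma^2)f_{t-1}\ge(1-\|\Sigma\|)\,\mathbb Ef_{t-1}^\top\Sigma f_{t-1}.$$
We have $f_t=\mathbb Ef_t+\theta\sum_{j\le t}g_{t-j}(\Sigma)\xi_j$, where $g_{-1}=0$, $g_0=1$ and $g_t(\lambda)=(1+\eta-\theta\lambda)g_{t-1}-\eta g_{t-2}$.

By the variance formula for a second-order autoregression, $\sum_tq^tg_t(\lambda)^2$ is either infinite or equal to
$$\frac{1+q\eta}{(1-q\eta)\big[(1+q\eta)^2-q(1+\eta-\theta\lambda)^2\big]}.$$
The bracket equals $p(1-q\eta^2)+q\theta\lambda(2+2\eta-\theta\lambda)$, which is at most $(1-q\eta)(2p+4\Theta\lambda)$. Using $p\le\Theta\mu$, every $\lambda\ge\mu$ therefore satisfies
$$q\theta^2\lambda\sum_tq^tg_t(\lambda)^2\ge\frac{\Theta^2\lambda}{2p+4\Theta\lambda}\ge\frac\Theta6 .$$

*Step 3: stability.* The sum $\mathcal A=\sum_tq^t\,\mathbb Ef_t^\top\Sigma f_t$ is finite and positive. Expand it in an eigenbasis of $\Sigma$, and use the orthogonality of the $\xi_j$. Step 2 gives $\mathcal A\ge\frac\Theta6(1-\|\Sigma\|)\mathcal A$. Hence $p\le\Theta\mu\le6\mu/(1-\|\Sigma\|)$. □

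## E Extended Related Work

**Excitation.** Morgan & Narendra (1977) and Guo (1994) relate the stability of gradient adaptation to quadratic excitation of the regressors. Yao & Zhang (2025) study a stochastic gradient rule when excitation is not persistent. These works fix the gain rule. Theorems 3.1 and 3.2 optimize over all causal gains, and the resulting condition is of first order. We know of no earlier characterization of this optimum.

**Relaxation and reflection.** Young (1954) accelerates consistently ordered sweeps with a constant gain. Steinerberger (2021) and Shao (2023) reflect at every step and average the iterates. Marshall & Mickelin (2023) optimize gain schedules fixed in advance for noisy equations. The closest predecessor is the reflect–project rule of Anonymous (2026), which prompted our question and improves the coefficient of $\varepsilon^2$ in the risk. Construction 4.1 changes the exponent of the learning time, for general keys and for the last iterate.

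**Acceleration.** The step-size schedules of Altschuler & Parrilo (2025) use exact gradients and steps beyond the nonexpansive range. Liu & Wright (2016) and Jain et al. (2018) accelerate by coupling several sequences of iterates. In our notation, the latter method needs $\tilde O(\sqrt{\nu/\mu})$ tokens. By Corollary 4.2(i) and Proposition 4.3, the worst-case price of restricting to the delta rule at $\nu=d$ and $\mu\le d^{-2}$ is a factor $\sqrt d$ over this bound, up to logarithms.

**Borrowed ideas.**

- The telescoping in Step 1 of Appendix B.1 resembles the hybrid argument of Bennett et al. (1997).
- The second term of (2) is the mean variation of a quasimartingale (Rao, 1969).
- The program defining $h_0$ is the robust subspace estimator of Zhang & Lerman (2014).
- Reflecting at a rate given by a positive part comes from piecewise deterministic Monte Carlo (Peters & de With, 2012; Bierkens et al., 2019).
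- The recursion for $Y_t$ is a stochastic Neumann series, as in Agarwal et al. (2017).
- Breuillard & Fujiwara (2018) prove a qualitative analogue of our dichotomy for finite sets of Euclidean isometries: either they share a fixed point, or some products escape at linear speed.
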